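# A Parallel Subgradient Extragradient-Line Method with Optimal Round Complexity for Common Solutions of Many Jointly Quasi-Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $N$ monotone Lipschitz variational inequalities with a common solution. Suppose that some convex combination of the operators is quasi-strongly monotone with condition number $\kappa$. If the weights of this combination are known, $O(\kappa)$ rounds of parallel evaluations halve the distance to the solution. We determine the cost when they are unknown and $N$ is large. Given $\kappa$, a parallel subgradient extragradient method with line search reduces the distance by a factor $\varepsilon$ in $O(\kappa^{3/2}\log(2/\varepsilon))$ parallel steps, independently of $N$ and of the dimension. The exponent $3/2$ is optimal: for $N\ge\kappa^{5/2}$ and in high dimension, every randomized algorithm making $N$ evaluations per round needs $\Omega(\kappa^{3/2})$ rounds to halve the distance. If the operators are affine, or are strongly monotone in seminorms that jointly control the error, the same method needs only $O(\kappa\log^2(2\kappa)\log(2/\varepsilon))$ steps. We apply this to the recovery of an image from several noise-free blurred observations.

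**Keywords:** common solutions of variational inequalities; subgradient extragradient method; parallel algorithm; quasi-strong monotonicity; oracle complexity

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A mapping $A:H\to H$ is called

1. *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$;
2. *$\mu$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in H$;
3. *$\mu$-quasi-strongly monotone at $x^*$* if this inequality holds for $y=x^*$ and all $x\in C$ (compare [1]).

We write $VI(C,A)$ for the set of $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$.

The extragradient method of Korpelevich [2] finds such a point when $A$ is monotone and $L$-Lipschitz. Censor, Gibali and Reich [3] replaced its second projection by a projection onto a half-space:

$$y=P_C(z-\lambda Az),\qquad z^+=P_T(z-\lambda Ay),\qquad T=\{v:\langle z-\lambda Az-y,v-y\rangle\le0\}.\tag{1}$$

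Shehu and Iyiola [4] combined (1) with a line search and a viscosity term. Under strong or quasi-strong monotonicity, extragradient steps halve the error in $O(L/\mu)$ iterations; see [5] and Remark 2.

The common solution problem [6] concerns monotone $L_i$-Lipschitz mappings $A_1,\dots,A_N$ on $H$ and asks for a point of

$$F:=\bigcap_{i=1}^N VI(C,A_i),$$

which we assume to be nonempty. Parallel methods compute one candidate for each operator and merge the candidates. Anh and Hieu [7] keep the candidate farthest from the current point, in the spirit of remotest-set control [8]. Suantai, Peeyada, Yambangwai and Cholamjiak [9] apply the line search version of (1) to each $A_i$, average the results with a viscosity term, and prove strong convergence. Their deblurring experiments improve when more blurs are used. They prove no rate, and the averaging weights are left to the user.

Operators that are degenerate separately can be well conditioned together, which is a natural source of such a gain. This raises a question: *can a parallel method be as fast as the best combination of the operators without being told which combination that is?*

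We measure joint conditioning as follows. For $x\in C$ put $\bar x=P_Fx$, and let $\kappa\ge1$.

**Condition (A).** For all $x\in C$,
$$\max_{1\le i\le N}\frac{\langle A_ix-A_i\bar x,\,x-\bar x\rangle}{L_i}\ \ge\ \frac{\|x-\bar x\|^2}{\kappa}.$$

If $w_i\ge0$ and $\sum_iw_iA_i$ is $\mu$-quasi-strongly monotone at a point of $F$, then that point is the only common solution and (A) holds with $\kappa=\sum_iw_iL_i/\mu$. We also use a stronger condition.

**Condition (B).** There are seminorms $|\cdot|_i$ such that, for all $x,y\in C$,
$$\langle A_ix-A_iy,x-y\rangle\ge|x-y|_i^2\quad(1\le i\le N),\qquad \max_i\frac{|x-\bar x|_i^2}{L_i}\ge\frac{\|x-\bar x\|^2}{\kappa}.$$

For affine operators $A_ix=M_ix+c_i$, the two conditions are equivalent: take $|h|_i^2=\langle M_ih,h\rangle$.

Under (A), standard arguments halve the error in $O(N\kappa)$ steps by averaging the operators $A_i/L_i$, and in $O(\kappa^2)$ steps by taking the farthest candidate. We know of no earlier bound that is independent of $N$ and better than $\kappa^2$. Example 1 shows that both merging rules above can need order $\kappa^2$ steps.

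More is known for gradient operators. Jambulapati et al. [10] compute nearly optimal weights for least squares problems. Deng, Lan and Lin [11] accelerate problems with several convex constraints and known optimal value. These methods use symmetric factorizations or function values, which general monotone operators do not have.

We prove three results.

- Under (A), $O(\kappa^{3/2}\log(2/\varepsilon))$ parallel steps reduce the error by a factor $\varepsilon$ (Theorem 1).
- Under (B), the same algorithm needs $O(\kappa\log^2(2\kappa)\log(2/\varepsilon))$ steps (Theorem 2).
- For $N\ge\kappa^{5/2}$, in high dimension and with $N$ evaluations per round, no randomized algorithm halves the error in $o(\kappa^{3/2})$ rounds. This holds even if the average of just two of the operators is quasi-strongly monotone with condition number $\kappa$ (Theorem 3).

Thus, in this regime, not knowing the weights costs a factor of exactly order $\sqrt\kappa$ in general. For affine operators it costs at most logarithmic factors over the known-weights bound.

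In our algorithm each operator takes several steps on its own before merging, as in string-averaging methods [12]. The length of these runs is not fixed: they stop as soon as one of them has moved far enough to certify progress.

## 2. Preliminaries

The sets $VI(C,A_i)$, and hence $F$, are closed and convex [13]. Fix $\lambda_0>0$. A *step of $A$ from $z$* is (1), where $\lambda$ is the largest number in $\{\lambda_0,\lambda_0/2,\lambda_0/4,\dots\}$ such that

$$\lambda\|Az-Ay\|\le\tfrac12\|z-y\|.\tag{2}$$

The first lemma is standard [3,4].

**Lemma 1.** *Let $A$ be $L$-Lipschitz and let $\lambda_0\ge1/(4L)$. A step uses at most $2+\log_2(4\lambda_0L)$ evaluations of $A$. It satisfies $\lambda\ge1/(4L)$, $\|y-z^+\|\le\|z-z^+\|$, and*

$$\|z^+-u\|^2\le\|z-u\|^2-2\lambda\langle Ay,y-u\rangle-\tfrac12\|z-y\|^2\qquad\forall u\in C.\tag{3}$$

**Proof.** Every $\lambda\le1/(2L)$ satisfies (2). This gives the lower bound on $\lambda$ and the number of evaluations.

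Since $y=P_T(z-\lambda Az)$, we have $\|y-z^+\|\le\lambda\|Az-Ay\|\le\frac12\|z-y\|$. The triangle inequality then gives $\|y-z^+\|\le\|z-z^+\|$.

Finally, $u\in C\subseteq T$, so

$$\begin{aligned}\|z^+-u\|^2&\le\|z-\lambda Ay-u\|^2-\|z-\lambda Ay-z^+\|^2\\&=\|z-u\|^2-2\lambda\langle Ay,y-u\rangle-\|z-y\|^2-\|y-z^+\|^2+2\langle z-\lambda Ay-y,z^+-y\rangle.\end{aligned}$$

As $z^+\in T$, the last term is at most $2\lambda\langle Az-Ay,z^+-y\rangle\le\frac12\|z-y\|^2+\frac12\|y-z^+\|^2$. □

The next lemma replaces the triangle inequality for the quantity $\langle Gv,v\rangle$, which need not be a quadratic form. Its first step resembles Bruck's estimate [14] that nonexpansive mappings are nearly affine between approximate fixed points.

**Lemma 2.** *Let $G:H\to H$ be monotone and $L$-Lipschitz with $G(0)=0$, and put $q(v)=\langle Gv,v\rangle$. Then*

$$q(z/2)\le q(p)+L\|z-p\|^2\qquad\forall z,p\in H.$$

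**Proof.** Let $u=G(p/2)-\frac12Gp$. For $y=p/2+h$, add the monotonicity inequalities for the pairs $(y,p)$ and $(y,0)$ to get

$$\langle Gy-\tfrac12Gp,\,h\rangle\ge-\tfrac14q(p).$$

The left side is at most $\langle u,h\rangle+L\|h\|^2$. Taking $h=-u/(2L)$ gives $\|u\|^2\le Lq(p)$.

Now put $v=z/2$ and $e=z-p$, so that $p-v=v-e=(p-e)/2$. Monotonicity for the pair $(v,p)$ gives $\langle Gv,v-e\rangle\le\frac12\langle Gp,p-e\rangle$. Therefore

$$q(v)\le\tfrac12q(p)+\langle Gv-\tfrac12Gp,e\rangle\le\tfrac12q(p)+\|u\|\|e\|+\tfrac L2\|e\|^2\le q(p)+L\|e\|^2.\qquad\square$$

A mapping $G$ is *firmly nonexpansive* if $\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2$ on its domain.

**Lemma 3** ([13,15]).

(i) *A firmly nonexpansive mapping from a subset of a Euclidean space into that space has a firmly nonexpansive extension to the whole space.*

(ii) *Let $K$ be nonempty, closed and convex, and let $s>0$. The mapping*
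$$v\mapsto\min\{1,s/\operatorname{dist}(v,K)\}\,(v-P_Kv),$$
*taken to be $0$ on $K$, is firmly nonexpansive.*

Part (i) is Kirszbraun's theorem applied to $I-2G$. The mapping in (ii) is the identity minus the proximity operator of $s\operatorname{dist}(\cdot,K)$.

## 3. Main Results

Let $A_i:H\to H$ be monotone and $L_i$-Lipschitz, let $F\ne\emptyset$, and let $\lambda_0\ge1/(4L_i)$ for all $i$. The algorithm does not use the constants $L_i$, the weights, or the seminorms in (B).

**Algorithm 1.** *Choose $x_1\in C$ and a power of two $\tau\ge1$. Put $\theta_1=+\infty$ and $n=1$.*

**Step 1:** *Set $z_0^i=x_n$ for all $i$, and set $t=1$.*

**Step 2:** *For all $i$ in parallel, take a step of $A_i$ from $z_{t-1}^i$, obtaining $\lambda_t^i$, $y_t^i$ and $z_t^i$. Let $i_t$ attain*
$$d_t=\max_i\|z_t^i-x_n\|.$$

**Step 3:** *If $d_t^2\ge\theta_nt$, set*
$$x_{n+1}=P_C\Big(\frac{x_n+z_t^{i_t}}2\Big),\qquad\theta_{n+1}=\theta_n,$$
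*increase $n$ by one and go to Step 1. Otherwise, if $t<\tau$, increase $t$ by one and go to Step 2.*

**Step 4:** *Set $x_{n+1}=x_n$ and $\theta_{n+1}=\frac12\max_{1\le t\le\tau}d_t^2/t$. If $\theta_{n+1}=0$, stop. Otherwise increase $n$ by one and go to Step 1.*

We call one execution of Step 2 a *parallel step*. If $L_i=L$ for all $i$ and $\lambda_0=1/(2L)$, it consists of two evaluations of each operator. An iteration is *successful* if it ends in Step 3, and *unsuccessful* if it ends in Step 4. If the algorithm stops, we regard $\{x_n\}$ as constant from then on.

**Theorem 1.** *Assume (A) and $\kappa\le\tau<2\kappa$. Then $\{x_n\}$ converges strongly to a point of $F$. For $0<\varepsilon<1$, we have*

$$\operatorname{dist}(x_n,F)\le\varepsilon\operatorname{dist}(x_1,F)\tag{4}$$

*after $O(\kappa^{3/2}\log(2/\varepsilon))$ parallel steps. The implied constant is absolute.*

**Proof.** Write $D_n=\operatorname{dist}(x_n,F)$. We may assume $D_1>0$.

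*Part 1: successful iterations.* For $u\in F$, monotonicity gives
$$\langle A_iy_t^i,y_t^i-u\rangle\ge\langle A_iu,y_t^i-u\rangle\ge0.$$
By (3), $\|z_t^i-u\|\le\|x_n-u\|$. In particular, $d_t\le2D_n$. If iteration $n$ succeeds after $t$ parallel steps, then

$$\|x_{n+1}-u\|^2\le\tfrac12\|x_n-u\|^2+\tfrac12\|z_t^{i_t}-u\|^2-\tfrac14d_t^2\le\|x_n-u\|^2-\tfrac14\theta_nt.\tag{5}$$

Thus $\{x_n\}$ is Fejér monotone with respect to $F$, and $D_{n+1}^2\le D_n^2-\theta_nt/4$.

*Part 2: unsuccessful iterations.* Suppose that iteration $n$ is unsuccessful. Put $x=x_n$, $D=D_n$ and $\theta=\max_{t\le\tau}d_t^2/t$. We claim that

$$D^2\le\Theta\,\theta,\qquad\text{where }\Theta=648\,\kappa^{3/2}.\tag{6}$$

Assume $D>0$. For every $i$ and $t\le\tau$, the definition of $\theta$ and Lemma 1 give

$$\|z_t^i-x\|\le\sqrt{\theta t},\qquad\|y_t^i-x\|\le\|z_t^i-x\|+\|z_t^i-z_{t-1}^i\|\le3\sqrt{\theta t}.\tag{7}$$

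Summing (3) gives, for all $u\in C$,

$$2\sum_{k=1}^t\lambda_k^i\langle A_iy_k^i,y_k^i-u\rangle\le\|x-u\|^2-\|z_t^i-u\|^2,\qquad\sum_{k=1}^t\lambda_k^i\ge\frac t{4L_i}.\tag{8}$$

The midpoint of $x$ and $\bar x$ lies in $C$, and its projection onto $F$ is $\bar x$. By (A), there is an index $i$ such that the function $q(v)=\langle A_i(\bar x+v)-A_i\bar x,v\rangle$ satisfies

$$q\big((x-\bar x)/2\big)\ge\frac{L_iD^2}{4\kappa}.$$

Take $t=\lceil\sqrt\kappa\rceil\le\tau$ and $d=\sqrt{\theta t}$. For $u=\bar x$, the right side of the first inequality in (8) is at most $2Dd$. Also $\langle A_iy_k^i,y_k^i-\bar x\rangle\ge q(y_k^i-\bar x)$, because $\bar x\in VI(C,A_i)$. Hence some $k\le t$ satisfies
$$q(y_k^i-\bar x)\le\frac{4L_iDd}t.$$
Apply Lemma 2 with $z=x-\bar x$ and $p=y_k^i-\bar x$, and use (7):

$$\frac{D^2}{4\kappa}\le\frac{4Dd}{\sqrt\kappa}+9d^2.$$

This forces $d\ge D/(18\sqrt\kappa)$. Since $\theta=d^2/t$ and $t\le2\sqrt\kappa$, claim (6) follows. In particular, if the algorithm stops, then $x_n\in F$.

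*Part 3: counting.* Let $\vartheta_1>\vartheta_2>\cdots$ be the successive finite values of the threshold $\theta_n$. By Part 1 and Step 4,
$$\vartheta_1\le2D_1^2,\qquad\vartheta_{k+1}\le\vartheta_k/2.$$
By (6), $D_n^2\le2\Theta\vartheta_k$ from the moment $\vartheta_k$ is set. By (5), the successful iterations with threshold $\vartheta_k$ therefore use at most $8\Theta$ parallel steps in total.

Inequality (4) holds as soon as $\vartheta_k\le\varepsilon^2D_1^2/(2\Theta)$. Put $\ell=\log_2(1/\varepsilon)$. The parallel steps before that moment fall into three groups.

- There are at most $4+\log_2\Theta+2\ell$ unsuccessful iterations, each with $\tau$ steps.
- By (5), all successful iterations with $\vartheta_k\ge D_1^2/\Theta$ together use at most $4\Theta$ steps.
- At most $2+2\ell$ thresholds lie between $\varepsilon^2D_1^2/(2\Theta)$ and $D_1^2/\Theta$. Each accounts for at most $8\Theta$ steps in successful iterations.

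The total is at most

$$\tau(4+\log_2\Theta+2\ell)+\Theta(20+16\ell).\tag{9}$$

Since $\tau<2\kappa$, this is $O(\kappa^{3/2}\log(2/\varepsilon))$.

Finally, Fejér monotonicity gives $\|x_{n'}-x_n\|\le2D_n$ for $n'\ge n$, and $D_n\to0$. Hence $\{x_n\}$ converges to a point of $F$. □

Under (B), the information from all run lengths $1,2,4,\dots,\tau$ can be combined.

**Theorem 2.** *Assume (B) and $\kappa\le\tau<2\kappa$. Then (4) holds after*
$$O\big(\kappa\log^2(2\kappa)\log(2/\varepsilon)\big)$$
*parallel steps. In particular, this bound holds for affine operators satisfying (A).*

**Proof.** By Parts 1 and 3 above, it suffices to prove (6) with $\Theta=484\,\kappa(1+\log_2\tau)^2$.

Keep the notation of Part 2. Choose $i$ with $|x-\bar x|_i^2\ge L_iD^2/\kappa$, and omit the index $i$. As in [16], form the averages

$$m_t=\sum_{k\le t}\lambda_ky_k\Big/\sum_{k\le t}\lambda_k\ \in C.$$

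By (7), $\|m_t-x\|\le3\sqrt{\theta t}$. By (B), $\langle Ay_k,y_k-u\rangle\ge\langle Au,y_k-u\rangle+|y_k-u|^2$ for $u\in C$. Hence (8) and Jensen's inequality give

$$\langle Au,m_t-u\rangle+|m_t-u|^2\le\frac{2L}t\big(\|x-u\|^2-\|z_t-u\|^2\big)_+\qquad\forall u\in C.\tag{10}$$

Let $2t\le\tau$ and $u=(m_t+m_{2t})/2$, so that $\|x-u\|^2\le18\theta t$. Add (10) at times $t$ and $2t$. The terms containing $Au$ cancel, leaving $\frac12|m_t-m_{2t}|^2\le54L\theta$. Thus

$$|m_t-m_{2t}|\le11\sqrt{L\theta}.$$

Condition (B) implies $|h|^2\le L\|h\|^2$ for $h\in C-C$, so $|x-m_1|\le3\sqrt{L\theta}$. Taking $u=\bar x$ and $t=\tau\ge\kappa$ in (10) gives

$$|m_\tau-\bar x|^2\le4LD\sqrt{\theta/\kappa}.$$

Put $a=D/\sqrt\kappa$. The triangle inequality along $x,m_1,m_2,m_4,\dots,m_\tau,\bar x$ yields

$$a\le(3+11\log_2\tau)\sqrt\theta+2\big(a\sqrt\theta\big)^{1/2}\le(5+11\log_2\tau)\sqrt\theta+\frac a2.$$

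Therefore $a\le22(1+\log_2\tau)\sqrt\theta$, as required. The bound now follows from (9). □

**Remark 1.** Inequality (5) holds for every $\tau$. If $\kappa$ is unknown, then for $b=1,2,\dots$ run Algorithm 1 for $2^b$ parallel steps with each $\tau\in\{1,2,4,\dots,2^b\}$, always restarting from the current point. A bound of $S$ steps in Theorem 1 or 2 becomes $O(S\log(2S))$.

**Remark 2.** Suppose that a known combination $A=\sum_iw_iA_i$ is $L$-Lipschitz and $(L/\kappa)$-quasi-strongly monotone at $x^*\in F$. For a step of $A$, inequality (3) gives

$$\|z^+-x^*\|^2\le\|z-x^*\|^2-\frac1{2\kappa}\|y-x^*\|^2-\frac12\|z-y\|^2\le\Big(1-\frac1{4\kappa}\Big)\|z-x^*\|^2.$$

So $O(\kappa)$ steps halve the error when the weights are known.

We now show that no algorithm achieves this in general when the weights are unknown. Let $C=H$ and let the initial point be $0$. In one *round*, an algorithm chooses at most $Q$ pairs $(l,y)$ and receives the vectors $A_ly$. Its choices and its final output may be arbitrary measurable functions of the earlier answers and of its internal randomness.

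**Theorem 3.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $Q\ge1$ and $N^2\ge Q\kappa^{5/2}$. There is a Euclidean space $H$ such that, for every randomized algorithm using at most $c\kappa^{3/2}$ rounds, there are operators $A_1,\dots,A_N$ on $H$ satisfying:*

(a) *each $I-A_l$ is nonexpansive, so each $A_l$ is monotone and $2$-Lipschitz;*

(b) *the operators have a common zero $y^*$;*

(c) *for two indices $i\ne j$ and all $y\in H$,*
$$\big\langle\tfrac12(A_iy+A_jy),\,y-y^*\big\rangle\ge\tfrac2\kappa\|y-y^*\|^2;$$

(d) *with probability at least $3/4$, the output $\hat y$ satisfies $\|\hat y-y^*\|>\frac12\|y^*\|$.*

By (c), $F=\{y^*\}$ and (A) holds with $L_l=2$. For $Q=N\ge\kappa^{5/2}$, Theorems 1 and 3 therefore show that the optimal number of rounds needed to halve the error is of order $\kappa^{3/2}$.

The proof gives every operator the same slowly solvable part $M$, together with a weak force along a coordinate of its own. For two hidden operators these forces point towards the solution. The remaining $N-2$ operators imitate them.

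The part $M$ is a shift construction of the usual kind [17,18], hidden by a random rotation and a dead zone as in [19,20]. The hidden pair and its imitation are what produce the exponent $3/2$.

**Proof.** Put

$$s=\sqrt{5\cdot10^6/\kappa},\qquad\delta=s^3,\qquad p=\Big\lfloor\frac1{20\delta}\Big\rfloor,\qquad h=\frac4{\sqrt p},\qquad\eta=\frac h{20p}.$$

Choose $\kappa_0$ so that $s\le1/48$. We prove the theorem for $R=\lfloor p/2\rfloor$ rounds; this is at least $c\kappa^{3/2}$ for an absolute constant $c>0$.

Let $H=\mathbb R^m\times\mathbb R^N$, where $m$ is chosen in Part 4. Write its points as $y=(x,a)$, and let $e_l\in H$ be the unit vector of the coordinate $a_l$. Let $B$ be the closed ball of radius $5$ about $0$. The symbol $\Delta$ denotes the difference of a quantity at two points.

Fix orthonormal vectors $u_1,\dots,u_p\in\mathbb R^m$ and indices $i\neq j$.

*Part 1: the common part and the imitating operators.* Define

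$$Sx=hu_1+\sum_{k=1}^{p-1}\big(\langle u_k,x\rangle-\eta\big)_+u_{k+1},\qquad M(x,a)=\big(x-(1-\delta)Sx,\ 0\big).$$

The mapping $S$ is nonexpansive, so $\langle\Delta(I-S),\Delta x\rangle\ge\frac12\|\Delta(I-S)\|^2$. The first component of $M$ equals $\delta I+(1-\delta)(I-S)$. Convexity of the squared norm then gives

$$\langle\Delta M,\Delta y\rangle\ge\tfrac\delta2\|\Delta x\|^2+\tfrac12\|\Delta M\|^2.\tag{11}$$

The fixed point of $(1-\delta)S$ is $x^*=\sum_k\xi_ku_k$, where $\xi_1=(1-\delta)h$ and $\xi_{k+1}=(1-\delta)(\xi_k-\eta)_+$. By induction,

$$h\ge\xi_k\ge h-k(\delta h+\eta)\ge0.9h.\tag{12}$$

Put $y^*=(x^*,0)+e_i+e_j$. Then $\|y^*\|\le\sqrt{18}$. Hence $B$ contains the ball of radius $1/4$ about $y^*$, and $\|y-y^*\|\le10$ on $B$.

For $l\notin\{i,j\}$, define

$$G_l(x,a)=-s\,g_l\,e_l,\qquad g_l=\big(s\,r(x)-a_l\big)_+,\qquad r(x)=\min\{1,\|x-x^*\|\}.$$

Then $G_ly^*=0$. The positive part is firmly nonexpansive, so $\Delta g_l\,(s\Delta r-\Delta a_l)\ge(\Delta g_l)^2$. It follows that

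$$\langle\Delta G_l,\Delta y\rangle\ge s(\Delta g_l)^2-s^2\Delta g_l\,\Delta r\ge\tfrac s2(\Delta g_l)^2-\tfrac{s^3}2(\Delta r)^2\ge\tfrac12\|\Delta G_l\|^2-\tfrac\delta2\|\Delta x\|^2.$$

The ranges of $M$ and $G_l$ are orthogonal. Adding (11), we obtain

$$\langle\Delta(M+G_l),\Delta y\rangle\ge\tfrac12\|\Delta(M+G_l)\|^2.\tag{13}$$

*Part 2: the hidden pair.* We construct $G_i$. The mapping $G_j$ is obtained by interchanging $i$ and $j$. Consider the disjoint sets

$$\Omega_1=\{y\in B:a_j\le s/2\},\qquad\Omega_2=\{y:\|y-y^*\|\le1/4\},$$

and the closed convex cone

$$K_i=\Big\{v\in H:\langle v,e_j-e_i\rangle+\frac s{20}\|v\|\le0\Big\}.$$

On $\Omega_1$, put

$$G_iy=-s(s-a_i)_+e_i.\tag{14}$$

On $\Omega_2$, write $v=y-y^*$ and $\rho=\operatorname{dist}(v,K_i)$, and put

$$G_iy=\tfrac14\min\{1,s/\rho\}\,(v-P_{K_i}v),$$

with $G_iy=0$ if $\rho=0$. On $\Omega_2$ we then have $\|G_iy\|=\frac14\min\{\rho,s\}$, and the projection inequality gives

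$$\langle G_iy,v-v'\rangle\ge\rho\|G_iy\|\ge4\|G_iy\|^2\qquad\forall v'\in K_i.\tag{15}$$

The mapping $G_i$ is firmly nonexpansive on $\Omega_1$, and also on $\Omega_2$ by Lemma 3(ii). We check the same inequality between the two sets. Let $y\in\Omega_2$ and $y'=(x',a')\in\Omega_1$, and put

$$t=(s-a_i')_+\le6,\qquad v'=y'+te_i-y^*.$$

Then $\langle v',e_j-e_i\rangle=a_j'-(a_i'+t)\le-s/2$ and $\|v'\|\le\|y'-y^*\|\le10$. Thus $v'\in K_i$. Since $y-y'=v-v'+te_i$, inequality (15) gives

$$\langle G_iy,y-y'\rangle\ge4\|G_iy\|^2-\frac{st}4.$$

If $t>0$, then $a_i-a_i'\ge\frac34-s\ge\frac12$. So in all cases

$$\langle-G_iy',y-y'\rangle=st(a_i-a_i')\ge\frac{st}2.$$

Moreover, $\|G_iy'\|=st\le1/8$, so $st/4\ge2\|G_iy'\|^2$. Adding these estimates,

$$\langle G_iy-G_iy',y-y'\rangle\ge4\|G_iy\|^2+2\|G_iy'\|^2\ge\|G_iy-G_iy'\|^2.$$

By Lemma 3(i), $G_i$ extends to a firmly nonexpansive mapping on $H$. It vanishes at $y^*$. Together with (11) and the Cauchy–Schwarz inequality, this gives, for $l\in\{i,j\}$,

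$$\langle\Delta(M+G_l),\Delta y\rangle\ge\tfrac12\|\Delta M\|^2+\|\Delta G_l\|^2\ge\tfrac13\|\Delta(M+G_l)\|^2.\tag{16}$$

*Part 3: the operators.* For every $l$, define

$$U_l=I-\tfrac12(M+G_l),\qquad A_l=I-U_l\circ P_B.$$

By (13) and (16), each $U_l$ is nonexpansive, and each fixes $y^*$. This proves (a) and (b). On $B$ we have $A_l=\frac12(M+G_l)$.

To prove (c), put $\bar A=\frac12(A_i+A_j)$ and $v=y-y^*$. We distinguish three cases.

**Case 1: $\|v\|\le1/4$.** By symmetry, assume $\langle v,e_j-e_i\rangle\ge0$. The function defining $K_i$ is $2$-Lipschitz and is at least $s\|v\|/20$ at $v$. Hence $\rho\ge s\|v\|/40$. By (15) with $v'=0$,

$$\langle G_iy,v\rangle\ge\tfrac14\rho\min\{\rho,s\}\ge\frac{s^2\|v\|^2}{6400}.$$

Both $\langle My,v\rangle$ and $\langle G_jy,v\rangle$ are nonnegative. Therefore $\langle\bar Ay,v\rangle\ge s^2\|v\|^2/25600$.

**Case 2: $1/4\le\|v\|\le20$.** Put $\alpha=1/(4\|v\|)\in[1/80,1]$. Monotonicity and Case 1 give

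$$\langle\bar Ay,v\rangle\ge\langle\bar A(y^*+\alpha v),v\rangle\ge\frac{\alpha s^2\|v\|^2}{25600}\ge\frac{s^2\|v\|^2}{2048000}.$$

**Case 3: $\|v\|\ge20$.** Since $\|U_lP_By-y^*\|\le10$, we get $\langle\bar Ay,v\rangle\ge\|v\|^2-10\|v\|\ge\frac12\|v\|^2$.

As $s^2/2048000\ge2/\kappa$, property (c) follows.

*Part 4: indistinguishability.* Choose the orthonormal frame $(u_1,\dots,u_p)$ and the ordered pair $(i,j)$ uniformly at random, independently of each other and of the algorithm. Let

$$S_tx=hu_1+\sum_{k<t}\big(\langle u_k,x\rangle-\eta\big)_+u_{k+1}.$$

Consider a *simulated run*, in which a query $(l,y)$ in round $t$, with $P_By=(x,a)$, receives the answer

$$y-P_By+\tfrac12\big(x-(1-\delta)S_tx,\ 0\big)-\tfrac s2(s-a_l)_+e_l.\tag{17}$$

Treat the output as a point queried in round $R+1$. In the simulated run, the points of round $t$ depend only on $u_1,\dots,u_{t-1}$ and on the internal randomness. In particular, they are independent of $(i,j)$.

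Let $E_1$ be the event that every point of every round $t\le R+1$ satisfies $|\langle u_k,x\rangle|\le\eta$ for all $k\ge t$. Given $u_1,\dots,u_{t-1}$, each such $u_k$ is uniform on the unit sphere of a subspace of dimension at least $m-p$. Hence $\mathbb E\langle u_k,x\rangle^2\le25/(m-p)$, and Markov's inequality gives

$$\mathbb P(E_1^c)\le\frac{25p(QR+1)}{(m-p)\eta^2}.$$

Fix $m$ so that this is at most $1/8$.

Let $E_2$ be the event that no query has $l=i$ and $a_j>s/2$, and no query has $l=j$ and $a_i>s/2$. A point of $B$ has at most $100/s^2$ coordinates $a_k$ exceeding $s/2$. So each query excludes at most $200/s^2$ of the $N(N-1)\ge N^2/2$ ordered pairs. Since $R\le1/(40s^3)$,

$$\mathbb P(E_2^c)\le\frac{400\,QR}{s^2N^2}\le\frac{10}{s^5\kappa^{5/2}}<\frac18.$$

On $E_1$, every query of round $t$ satisfies $Sx=S_tx$. By (12), every queried point, including the output, also satisfies

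$$\|x-x^*\|\ge\sqrt{p-R}\,(0.9h-\eta)\ge\sqrt{p/2}\cdot0.85h>2.4.\tag{18}$$

In particular $r(x)=1$, so (17) is the true answer for $l\notin\{i,j\}$. On $E_1\cap E_2$, formula (14) shows that (17) is the true answer for $l\in\{i,j\}$ as well. By induction on the rounds, the true and simulated runs coincide on $E_1\cap E_2$. On this event, (18) gives

$$\|\hat y-y^*\|\ge\|P_B\hat y-y^*\|>2.4>\tfrac12\|y^*\|.$$

By Fubini's theorem, for some fixed frame and pair, $E_1\cap E_2$ has probability at least $3/4$ over the internal randomness. This proves (d). □

**Remark 3.** Theorem 2 is optimal in $\kappa$ up to the factor $\log^2(2\kappa)$. To see this, take $\delta=2/\kappa$ and let all operators equal $I-(1-\delta)S\circ P_B$ on $\mathbb R^m$, with $B$ the ball of radius $5$ in $\mathbb R^m$. They are $\delta$-strongly monotone and $2$-Lipschitz, so (B) holds. The argument with $E_1$ and (18) gives the classical lower bound of $\Omega(\kappa)$ rounds [17], for every $Q$.

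The following example shows that merging after every step can be much slower, even for affine operators.

**Example 1.** Let $C=H=\mathbb R^2\times\mathbb R$ and $0<\mu\le1/4$. Let $J$ be the rotation of $\mathbb R^2$ by a right angle, and define

$$A_1(x,b)=(\mu x,b),\qquad A_2(x,b)=\dots=A_N(x,b)=(2\mu Jx,b).$$

Then $L_i=1$, $F=\{0\}$, and (B) holds with $\kappa=1/\mu$. Start in the plane $b=0$ with $\lambda_0=1$. The line search accepts $\lambda=1$, and one step gives

$$z^1=(1-\mu+\mu^2)x,\qquad z^i=(1-4\mu^2)x-2\mu Jx\quad(i\ge2).$$

The farthest candidate is always $z^2$, and $\|z^2\|\ge(1-4\mu^2)\|x\|$. The average of the $N$ candidates has norm at least $(1-\mu/N-4\mu^2)\|x\|$. For $N\ge\kappa$, both rules therefore need $\Omega(\kappa^2)$ steps to halve the error. Algorithm 1 needs $O(\kappa\log^2\kappa)$.

## 4. Application to Image Restoration Problems

Let an image $x^\dagger\in C\subseteq\mathbb R^m$ be observed without noise through $N$ channels:

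$$b_i=\Phi_i(W_ix^\dagger),\qquad i=1,\dots,N.$$

Here $W_i\ne0$ is a known blurring matrix and $\Phi_i$ is a known sensor response. We assume that $\Phi_i$ is $\ell_i$-Lipschitz and $\sigma_i$-strongly monotone, with $\ell_i>0$ and $\sigma_i\ge0$. It need not be a gradient. Following the variational inequality approach of [21], put

$$A_ix=W_i^{\mathsf T}\big(\Phi_i(W_ix)-b_i\big),\qquad L_i=\ell_i\|W_i\|^2.$$

The choice $\Phi_i=I$ gives the multi-blur least squares problem of [9]. Define

$$\gamma=\max\Big\{\lambda_{\min}\Big(\sum_{i=1}^Nw_i\frac{\sigma_i}{L_i}W_i^{\mathsf T}W_i\Big):\ w_i\ge0,\ \sum_iw_i=1\Big\}.$$

**Corollary 1.** *Suppose $\gamma>0$, $\lambda_0\ge\max_i1/(4L_i)$ and $1/\gamma\le\tau<2/\gamma$. Then Algorithm 1 gives $\|x_n-x^\dagger\|\le\varepsilon\|x_1-x^\dagger\|$ after*

$$O\big(\gamma^{-1}\log^2(2/\gamma)\log(2/\varepsilon)\big)$$

*parallel steps.*

**Proof.** Each $A_i$ is monotone, is $L_i$-Lipschitz, and vanishes at $x^\dagger$. With $|h|_i=\sqrt{\sigma_i}\,\|W_ih\|$, we have $\langle A_ix-A_iy,x-y\rangle\ge|x-y|_i^2$. For maximizing weights $w$,

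$$\max_i\frac{|h|_i^2}{L_i}\ge\sum_iw_i\frac{|h|_i^2}{L_i}\ge\gamma\|h\|^2.$$

Hence $F=\{x^\dagger\}$ and (B) holds with $\kappa=1/\gamma$. Theorem 2 applies. □

For periodic convolutions with transfer functions $\widehat W_i$,

$$\gamma=\max_w\min_\omega\sum_iw_i\frac{\sigma_i}{L_i}|\widehat W_i(\omega)|^2.$$

Thus $\gamma>0$ exactly when every frequency $\omega$ is retained by some channel with $\sigma_i>0$, even if each blur is singular.

Adding a channel never decreases $\gamma$. So additional consistent observations never worsen this bound on the number of parallel steps, however redundant they are. When the $A_i$ are gradients of known functions, as for $\Phi_i=I$, accelerated methods such as [11] can exploit that extra structure; we do not claim optimality in that case.

## 5. Conclusions

Under the joint quasi-strong monotonicity condition (A), a common solution of $N$ monotone Lipschitz variational inequalities can be approximated in $O(\kappa^{3/2}\log(2/\varepsilon))$ parallel steps, with no knowledge of which operators are useful. The power $3/2$ is optimal for $N\ge\kappa^{5/2}$, in high dimension and with $N$ evaluations per round. Under (B), and in particular for affine operators, the same algorithm matches the known-weights bound up to logarithmic factors.

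Two questions remain open. First, the hidden average in Theorem 3 is quasi-strongly monotone, and we do not claim that it is strongly monotone. If some combination of nonlinear operators is strongly monotone but (B) is not assumed, our results place the optimal exponent between $1$ and $3/2$. Second, we have not determined the exact dependence on $N$ for $N<\kappa^{5/2}$.
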